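\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vecone}{\mathbf{1}}
\newcommand{\veczero}{\mathbf{0}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\decmin}{\mathrm{decmin}}
\newcommand{\Prap}{\Phi_{\mathrm{rap}}}
\newcommand{\MM}{M$_{2}$}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Sharp Thresholds for Randomized \\
Decreasing Minimization on Integrally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

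\begin{abstract}
The decreasingly minimal elements of an integrally convex set $S\subseteq\ZZ^n$
minimize a separable convex function $\Phi$ and lie in one unit cube.
We ask whether this localization survives when an element is sampled with
probability proportional to $e^{-\Phi}$.
Let $\gamma$ be a lower bound on the second differences of $\Phi$.
For a sample to be within $\ell_\infty$-distance one of every minimizer
with high probability, the worst-case threshold is
$\gamma=n\ln\frac{1+\sqrt5}{2}+O(\ln n)$.
For two independent samples to be within distance one of each other, it is
$\gamma=n\ln\frac{25}{16}+O(\ln n)$.
For $1\le\gamma\le n$, the worst-case distance between two samples has order
$\sqrt{n/\gamma}$.
Both thresholds are $O(\ln n)$ for M-convex sets, and only the second is
$O(\ln n)$ for \MM-convex sets.
\end{abstract}

\section{Introduction}
\label{SCintro}

We study a randomized form of decreasing minimization on discrete convex sets.
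An element of a set $S\subseteq\ZZ^n$ is \emph{decreasingly minimal}
(\emph{dec-min}) if its components, sorted from largest to smallest, form a
lexicographically smallest sequence among the elements of $S$.
Let $\decmin(S)$ be the set of these elements.
Throughout the paper, $S$ is finite and nonempty.

Frank and Murota showed that $\decmin(S)$ is a translate of the set of bases of
a matroid when $S$ is M-convex \cite{FM22a}.
They showed that it is a translate of the set of common bases of two matroids
when $S$ is \MM-convex, that is, an intersection of two M-convex sets
\cite{FM22b}.
Both kinds of sets are integrally convex (see Section~\ref{SCic}).
For this wider class, Murota and Tamura gave two proofs of the next theorem.

\begin{theorem}[{\cite[Theorem 13.23]{Mur24}, \cite[Theorem 1.3]{MT25}}]
\label{THknown}
If $S$ is integrally convex, then $\decmin(S)$ consists of the integer points
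common to a face of the convex hull of $S$ and an integral box with sides of
length at most one.
In particular, $\|x-y\|_\infty\le1$ for all $x,y\in\decmin(S)$.
\end{theorem}

Call a function $\varphi:\ZZ\to\RR$ \emph{rapidly increasing} if
$\varphi(k+1)\ge n\varphi(k)>0$ for all $k$, and in this case put
$\Prap(x)=\sum_{i}\varphi(x_i)$.
For $n\ge2$ it is known \cite[Proposition 3.4]{FM19} that
\begin{equation}\label{rapid}
 \decmin(S)=\argmin(\Prap|S),
\end{equation}
where the right-hand side is the set of minimizers of $\Prap$ on $S$.

The usual way to randomize the minimization of a function $\Phi$ is to draw
an element $X$ from the Gibbs distribution
\begin{equation}\label{gibbs}
 \Pr[X=x]=\frac{e^{-\Phi(x)}}{W(S)}\quad(x\in S),
 \qquad\text{where } W(A)=\sum_{x\in A}e^{-\Phi(x)} .
\end{equation}
We call $X$ a \emph{sample}, and $X'$ always denotes an independent second sample.
Our question is the following:
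\emph{does the bound $\|x-y\|_\infty\le1$ of Theorem~\ref{THknown} remain true,
with high probability, when one or both of $x$ and $y$ are replaced by samples?}

The answer depends on the curvature of $\Phi$.
A function $\Phi(x)=\sum_i\varphi_i(x_i)$ with $\varphi_i:\ZZ\to\RR$ is called
\emph{$\gamma$-convex on $S$} if
\begin{equation}\label{curv}
 \varphi_i(k-1)-2\varphi_i(k)+\varphi_i(k+1)\ge\gamma
\end{equation}
for all $i$ and all integers $k$ with $\min_{x\in S}x_i<k<\max_{x\in S}x_i$.
The square-sum $\frac\gamma2\|x\|_2^2$ is an example.
For $n\ge3$, the second differences of a rapidly increasing $\varphi$ are
increasing. Hence $\Prap$ is $\gamma_\varphi$-convex on any set of nonnegative
vectors, where
\[
 \gamma_\varphi=\varphi(0)-2\varphi(1)+\varphi(2).
\]

We use the constants
\[
 \tau=\frac{1+\sqrt5}{2},\qquad
 \vartheta=\sum_{k\in\ZZ}e^{-\gamma k^2/4}.
\]
For $\gamma\ge1$ we have $\vartheta\le1+2\sqrt\pi<5$ and
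$\vartheta=1+O(e^{-\gamma/4})$.
All implied constants are absolute.
Our first theorem compares a sample with the minimizers.

\begin{theorem}\label{THone}
{\rm(1)} Let $S\subseteq\ZZ^n$ be integrally convex and let $\Phi$ be
$\gamma$-convex on $S$, where $\gamma\ge1$. Then
\[
 \Pr\bigl[\|X-y\|_\infty\ge2\text{ for some }y\in\argmin(\Phi|S)\bigr]
 \le 4n\,(\tau\vartheta)^{n-1}e^{-\gamma}.
\]
This is $O(1/n)$ if $\gamma\ge n\ln\tau+2\ln n$.

\noindent
{\rm(2)} For each $n\ge7$ there is an integrally convex set
$S\subseteq\{0,1,2\}^n$ with a unique dec-min element $y$ such that
$\Pr[\|X-y\|_\infty\ge2]=1-O(1/n)$
for every $\Prap$ with $\gamma_\varphi\le n\ln\tau-10\ln n$.
\end{theorem}

For two samples the threshold is smaller.

\begin{theorem}\label{THtwo}
{\rm(1)} Under the hypotheses of Theorem~\ref{THone}{\rm(1)}, for every
integer $d\ge2$,
\[
 \Pr[\|X-X'\|_\infty\ge d]
 \le 7n\,(5\vartheta/4)^{2n-2}\,e^{-\gamma\lfloor d^2/4\rfloor}.
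\]
For $d=2$ this is $O(1/n)$ if $\gamma\ge n\ln\frac{25}{16}+2\ln n$.

\noindent
{\rm(2)} For each $n\ge21$ there is an integrally convex set $S\subseteq\ZZ^n$
such that $\Pr[\|X-X'\|_\infty\ge2]=\frac12-O(1/n)$
for $\Phi(x)=\frac\gamma2\|x\|_2^2$ with
$0<\gamma\le n\ln\frac{25}{16}-10\ln n$.
\end{theorem}

Numerically, $\ln\frac{25}{16}=0.446\ldots$ and $\ln\tau=0.481\ldots$.
When $\gamma/n$ is a constant between these values, the Gibbs distribution
always concentrates on a unit cube (Remark~\ref{RMcube}).
Yet, by Theorem~\ref{THone}(2), this cube may contain no dec-min element.
Even above both thresholds, a sample need not be dec-min.

\begin{example}\rm
Let $\varphi(k)=n^{k-1}$, so that $\gamma_\varphi>n-2$.
On $S=\{0,1\}^n$ the only dec-min element is $\veczero$.
The probability $\Pr[X=\veczero]=(1+e^{-1+1/n})^{-n}$ is exponentially small.
\finbox
\end{example}

Below the thresholds we determine the order of the largest possible fluctuation.

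\begin{theorem}\label{THspread}
There is a constant $c>0$ such that the following hold for all $n\ge1$ and
$\gamma\ge1$.

\noindent
{\rm(1)} Under the hypotheses of Theorem~\ref{THone}{\rm(1)},
$\Pr\bigl[\|X-X'\|_\infty\ge1+5\sqrt{n/\gamma}\,\bigr]\le e^{-n}$.

\noindent
{\rm(2)} There are an integrally convex set $S\subseteq\ZZ^n$ and a vector
$z\in\frac12\ZZ^n$ such that
$\Pr\bigl[\|X-X'\|_\infty\ge c\sqrt{n/\gamma}\,\bigr]\ge2/5$
for $\Phi(x)=\frac\gamma2\|x-z\|_2^2$.
\end{theorem}

The unit cube property of dec-min elements is shared by M-convex, \MM-convex,
and integrally convex sets.
Sampling distinguishes all three classes.

\begin{theorem}\label{THM}
Let $\Phi$ be $\gamma$-convex on $S$, where $\gamma\ge1$.

\noindent
{\rm(1)} If $S$ is M-convex, then the probability in
Theorem~\ref{THone}{\rm(1)} is at most $4n^2e^{-\gamma}$.

\noindent
{\rm(2)} If $S$ is \MM-convex, then
$\Pr[\|X-X'\|_\infty\ge d]\le4n\,e^{-\gamma\lfloor d^2/4\rfloor}$
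for every integer $d\ge2$.

\noindent
{\rm(3)} There are \MM-convex sets $S\subseteq\{0,1,2\}^n$, with $n\to\infty$,
on which the probability in Theorem~\ref{THone}{\rm(1)} tends to $1$ for every
$\Prap$ with $\gamma_\varphi\le n/7$.
\end{theorem}

The curvature that guarantees distance at most one is therefore as follows.
\begin{center}
\begin{tabular}{l|cc}
 & sample and minimizers & two samples\\ \hline
M-convex & $O(\ln n)$ & $O(\ln n)$\\
\MM-convex & $\Theta(n)$ & $O(\ln n)$\\
integrally convex & $n\ln\tau+O(\ln n)$ & $n\ln\frac{25}{16}+O(\ln n)$
\end{tabular}
\end{center}

The closest earlier work known to us concerns discrete Pr\'ekopa--Leindler and
Brunn--Minkowski inequalities.
The inequality of Klartag and Lehec \cite{KL19} (see also \cite{HKS21}) uses the
two points $\lfloor(x+y)/2\rfloor$ and $\lceil(x+y)/2\rceil$, and thus suits
L$^\natural$-convex sets.
Ollivier and Villani \cite{OV12} count all midpoints of two subsets of the
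hypercube.
An integrally convex set need not contain any prescribed rounding of $(x+y)/2$.
It only contains some family of roundings with the correct average, and our
theorems measure the resulting loss.

For the upper bounds we start from the devices of the two proofs in
\cite{MT25}, namely a Fenchel dual vector and the local decomposition of a
midpoint.
We combine them with the method of entropy and coupling used by
Gozlan, Roberto, Samson, and Tetali \cite{GRST}; the entropy of a random
midpoint also appears in \cite{OV12}.
These arguments occupy Sections \ref{SCfenc} and \ref{SCcoupl}.
Section~\ref{SClower} constructs the extremal sets.
Section~\ref{SCM} proves Theorem~\ref{THM}, whose part (2) is a short
application of the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH20}.

\section{Preliminaries}

\subsection{Integrally convex sets}
\label{SCic}

Write $\overline S$ for the convex hull of $S$, and for $x\in\RR^n$ put
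${\rm N}(x)=\{z\in\ZZ^n\mid\|x-z\|_\infty<1\}$.
The set $S$ is \emph{integrally convex} \cite[Section 3.4]{Mur03} if
$x\in\overline{S\cap{\rm N}(x)}$ for every $x\in\overline S$.
Equivalently, each $x\in\overline S$ is the mean of a random element of
$S\cap{\rm N}(x)$.
The $i$th component of this random element takes only the values
$\lfloor x_i\rfloor$ and $\lceil x_i\rceil$, so its distribution is determined
by $x_i$.

Integral convexity is preserved by integer translations, by sign changes of
coordinates, and by appending a constant coordinate.
Each coordinate ranges over an interval of integers on such a set.
We need one further operation.

\begin{lemma}\label{LMglue}
Let $S_1\subseteq\ZZ^{N_1}$ and $S_2\subseteq\ZZ^{N_2}$ be integrally convex,
where $N_1\cap N_2=\{i\}$. Then
$S=\{x\in\ZZ^{N_1\cup N_2}\mid x|_{N_1}\in S_1,\ x|_{N_2}\in S_2\}$
is integrally convex if it is nonempty.
\end{lemma}
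\begin{proof}
Let $x\in\overline S$.
For $s=1,2$, the vector $x|_{N_s}$ is the mean of a random element $Y^s$ of
$S_s\cap{\rm N}(x|_{N_s})$.
Since $Y^1_i$ and $Y^2_i$ have the same distribution, we can couple $Y^1$ and
$Y^2$ so that $Y^1_i=Y^2_i$.
Together they form a random element of $S\cap{\rm N}(x)$ with mean $x$.
\end{proof}

\subsection{Separable convex functions}

The values of $\varphi_i$ outside the range of $x_i$ on $S$ do not affect
\eqref{gibbs}.
In proving upper bounds we redefine them so that \eqref{curv} holds for all
$k\in\ZZ$.
Then $\varphi_i(k)-\gamma k^2/2$ is convex, which gives, for all $a,b\in\ZZ$,
\begin{equation}\label{mid}
 \varphi_i(a)+\varphi_i(b)\ge
 \varphi_i\Bigl(\Bigl\lfloor\frac{a+b}2\Bigr\rfloor\Bigr)
 +\varphi_i\Bigl(\Bigl\lceil\frac{a+b}2\Bigr\rceil\Bigr)
 +\gamma\Bigl\lfloor\frac{(a-b)^2}4\Bigr\rfloor .
\end{equation}
The following is part of the Fenchel-type duality theorem of Murota and Tamura.

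\begin{theorem}[{\cite{MT22}; see \cite[Theorem 3.1]{MT25}}]\label{THfenc}
Let $y$ minimize a separable convex function $\Phi:\ZZ^n\to\RR$ on an
integrally convex set $S$.
Then there is $p\in\RR^n$ such that $y$ minimizes $\langle p,x\rangle$ on $S$
and minimizes $\Phi(x)-\langle p,x\rangle$ on $\ZZ^n$.
\end{theorem}

\subsection{Entropy and random midpoints}

All random variables take finitely many values.
We write $H$ for entropy and $I$ for mutual information, with natural
logarithms, and use their standard properties \cite{CT06}.
If $U$ takes values in a finite set $A$ and $g$ is positive on $A$, then
Gibbs' inequality states that
\begin{equation}\label{ent}
 H(U)\le-\EE\ln g(U)+\ln\sum_{a\in A}g(a),
\end{equation}
with equality when the distribution of $U$ is proportional to $g$.
In particular, for a random element $U$ of $A\subseteq S$,
\begin{equation}\label{free}
 H(U)-\EE\Phi(U)\le\ln W(A),
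\end{equation}
with equality when $U$ is a sample conditioned to lie in $A$.
For an integer-valued $D$, the choice $g(k)=e^{-\gamma k^2/4}$ gives
\begin{equation}\label{theta}
 H(D)\le\frac\gamma4\,\EE D^2+\ln\vartheta .
\end{equation}

Let $S$ be integrally convex.
For each pair $u,v\in S$, fix a distribution on $S\cap{\rm N}((u+v)/2)$ with
mean $(u+v)/2$.
Given a random pair $(U,V)$ of elements of $S$, draw $Z$ from the distribution
fixed for that pair.
We call $Z$ a \emph{random midpoint} of $(U,V)$.
Conditionally on $(U,V)$, each $Z_j$ is a \emph{fair rounding} of
$(U_j+V_j)/2$, meaning that it is rounded down or up with probability $1/2$ each.
Nothing is assumed about the dependence among the components of $Z$.

\section{Upper Bound Based on Fenchel-type Duality}
\label{SCfenc}

Here we prove Theorem~\ref{THone}(1).
The golden ratio comes from the following estimate in one variable.

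\begin{lemma}\label{LMgold}
Let $\psi:\ZZ\to\RR$ have all second differences at least $\gamma$, and assume
$\psi\ge\psi(0)=0$.
Let $U$ be integer-valued and let $Z$ be a fair rounding of $U/2$. Then
\[
 H(U\mid Z)\le\tfrac12\EE\psi(U)+\ln(\tau\vartheta).
\]
\end{lemma}
\begin{proof}
Since $\psi(-1)+\psi(1)\ge\gamma$, we may assume by symmetry that
$\psi(-1)\ge\gamma/2$.
Summing differences gives $\psi(k)\ge\gamma k^2/2$ for $k\le0$ and
$\psi(k)\ge\gamma(k-1)^2/2$ for $k\ge1$.
Put $D=U$ if $U\le0$ and $D=U-1$ if $U\ge1$.
Then $\psi(U)\ge\gamma D^2/2$, and \eqref{theta} yields
$H(D)\le\frac12\EE\psi(U)+\ln\vartheta$.
As $H(U\mid Z)\le H(D)+H(U\mid Z,D)$, it remains to show that
$H(U\mid Z,D)\le\ln\tau$.

A nonzero value of $D$ determines $U$.
So condition on $D=0$, that is, on $U\in\{0,1\}$.
Then $Z=1$ forces $U=1$.
Put $g(1|1)=1$, $g(0|0)=\tau^{-1}$, and $g(1|0)=\tau^{-2}$.
Since $\tau^{-1}+\tau^{-2}=1$, inequality \eqref{ent} bounds the conditional
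entropy of $U$ given $Z$ by the expectation of $-\ln g(U|Z)$.
Given $U=0$, this expectation is $\ln\tau$.
Given $U=1$, it is $\frac12\ln\tau^2=\ln\tau$.
\end{proof}

\begin{proposition}\label{PRone}
Under the hypotheses of Theorem~\ref{THone}{\rm(1)}, let $y\in\argmin(\Phi|S)$.
For every index $i$ and every integer $k$ with $|k|\ge2$,
\[
 \Pr[X_i=y_i+k]\le(\tau\vartheta)^{n-1}e^{-\gamma(|k|-1)}.
\]
\end{proposition}
\begin{proof}
After a translation and a sign change, we may assume $y=\veczero$ and $k\ge2$.
Take $p$ from Theorem~\ref{THfenc} and put
$\psi_j(t)=\varphi_j(t)-\varphi_j(0)-p_jt$.
Each $\psi_j$ satisfies the hypothesis of Lemma~\ref{LMgold}, and
\begin{equation}\label{split}
 \Phi(x)=\Phi(\veczero)+\langle p,x\rangle+\sum_j\psi_j(x_j),
 \qquad\langle p,x\rangle\ge0\qquad(x\in S).
\end{equation}
We may assume that $A=\{x\in S\mid x_i=k\}$ is nonempty.
Let $U$ be a sample conditioned to lie in $A$, and let $Z$ be a random midpoint
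of $(U,\veczero)$.

We compare the terms of \eqref{split} at $U$ and at $Z$.
First, $\EE\langle p,U-Z\rangle=\frac12\EE\langle p,U\rangle\ge0$.
Next, $\EE\psi_j(Z_j)\le\frac12\EE\psi_j(U_j)$ by \eqref{mid}.
Finally, $1\le Z_i\le k-1$ and $\psi_i$ is nondecreasing on the nonnegative
integers, so
\[
 \psi_i(U_i)-\psi_i(Z_i)\ge\psi_i(k)-\psi_i(k-1)\ge\gamma(k-1).
\]
Hence
\begin{equation}\label{energyone}
 \EE\Phi(U)-\EE\Phi(Z)\ge\gamma(k-1)+\frac12\sum_{j\ne i}\EE\psi_j(U_j).
\end{equation}
Since $U_i$ is constant, Lemma~\ref{LMgold} gives
\begin{align}
 H(U)-H(Z)&\le H(U\mid Z)\le\sum_{j\ne i}H(U_j\mid Z_j)\notag\\
 &\le\frac12\sum_{j\ne i}\EE\psi_j(U_j)+(n-1)\ln(\tau\vartheta).
 \label{entropyone}
\end{align}
By \eqref{free}, we have $\ln W(A)=H(U)-\EE\Phi(U)$ and
$\ln W(S)\ge H(Z)-\EE\Phi(Z)$.
Subtracting, and using \eqref{energyone} and \eqref{entropyone}, we obtain
$\ln(W(A)/W(S))\le(n-1)\ln(\tau\vartheta)-\gamma(k-1)$.
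\end{proof}

To deduce Theorem~\ref{THone}(1), let $a_i$ and $b_i$ be the least and the
greatest value of $y_i$ over the minimizers $y$.
If $\|X-y\|_\infty\ge2$ for some minimizer $y$, then $X_i\ge a_i+2$ or
$X_i\le b_i-2$ for some $i$.
By Proposition~\ref{PRone}, each of these $2n$ events has probability at most
$(\tau\vartheta)^{n-1}e^{-\gamma}/(1-e^{-\gamma})$.
The theorem follows, because $1/(1-e^{-\gamma})<1.6$ for $\gamma\ge1$.

\section{Upper Bound Based on Coupling}
\label{SCcoupl}

We now prove Theorems \ref{THtwo}(1) and \ref{THspread}(1).
Both ends of the segment are now random, and we are free to choose their joint
distribution.
Put $\kappa=(5\vartheta/4)^2$.

\begin{lemma}\label{LMcoupl}
Any two finitely supported distributions $\mu,\nu$ on $\ZZ$ have a coupling
$P=(U,V)$ such that a fair rounding $Z$ of $(U+V)/2$ satisfies
\[
 H(U)+H(V)\le2I(P;Z)+\gamma\,\EE\lfloor(U-V)^2/4\rfloor+\ln\kappa .
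\]
\end{lemma}
\begin{proof}
Let $E=\{k\mid\mu(k)>\nu(k)\}$ and $\delta=\mu(E)-\nu(E)$.
Take a maximal coupling, that is, one with $\Pr[U\ne V]=\delta$.
Let $R$ be $U$ or $V$ according to an independent fair coin.
Then $R$ has distribution $\rho=(\mu+\nu)/2$, and $I(P;R)=H(R)-\delta\ln2$.

Put $s=\rho(E)$.
Apply \eqref{ent} to $U$ with $g=4\rho$ on $E$, and to $V$ with $g=\rho/4$ on
$E$, taking $g=\rho$ outside $E$ in both cases.
This gives
\begin{align*}
 H(U)&\le-\EE\ln\rho(U)-\mu(E)\ln4+\ln(1+3s),\\
 H(V)&\le-\EE\ln\rho(V)+\nu(E)\ln4+\ln(1-3s/4).
\end{align*}
We have $(1+3s)(1-3s/4)=1+\frac94s(1-s)\le\frac{25}{16}$.
Adding the two inequalities therefore yields
\begin{equation}\label{coin}
 H(U)+H(V)\le2H(R)-\delta\ln4+\ln\tfrac{25}{16}=2I(P;R)+\ln\tfrac{25}{16}.
\end{equation}

The joint distribution of $(P,Z)$ can be realized by rounding $(U+V)/2$ in the
direction of $R$.
Then $D=R-Z$ satisfies $|D|=\lfloor|U-V|/2\rfloor$.
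By \eqref{theta},
\[
 I(P;R)\le I(P;Z,D)\le I(P;Z)+H(D)
 \le I(P;Z)+\frac\gamma4\,\EE\lfloor(U-V)^2/4\rfloor+\ln\vartheta .
\]
Substitution into \eqref{coin} proves the lemma.
\end{proof}

The next proposition says that each component of a sample has a log-concave
distribution, up to the factor $\kappa^{n-1}$.

\begin{proposition}\label{PRtwo}
Under the hypotheses of Theorem~\ref{THone}{\rm(1)}, for every index $i$ and
all $k,l\in\ZZ$,
\[
 \Pr[X_i=k]\,\Pr[X_i=l]\le
 \kappa^{n-1}e^{-\gamma\lfloor(k-l)^2/4\rfloor}\,
 \Pr\Bigl[\Bigl|X_i-\frac{k+l}2\Bigr|<1\Bigr]^2 .
\]
\end{proposition}
\begin{proof}
Let $A,B,C\subseteq S$ be the three events in the statement, in their order of
appearance.
We may assume that $A$ and $B$ are nonempty.
We couple a sample $U$ conditioned on $A$ with a sample $V$ conditioned on $B$,
one coordinate at a time, in the manner of Knothe \cite{Kno57}.

Write $P_j=(U_j,V_j)$, and suppose that $P_{<j}=(P_1,\ldots,P_{j-1})$ has been
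drawn.
Let $\mu$ be the distribution of $X_j$ given $X\in A$ and $X_{<j}=U_{<j}$.
Let $\nu$ be that of $X_j$ given $X\in B$ and $X_{<j}=V_{<j}$.
Draw $P_j$ from the coupling of Lemma~\ref{LMcoupl}.
Then $U$ and $V$ have the required distributions, and
\[
 H(U_j\mid P_{<j})=H(U_j\mid U_{<j}),\qquad
 H(V_j\mid P_{<j})=H(V_j\mid V_{<j}).
\]

Let $Z$ be a random midpoint of $(U,V)$; it lies in $C$.
Put $e_j=\EE\lfloor(U_j-V_j)^2/4\rfloor$.
The conditional distribution of $Z_j$ given $(U,V)$ depends only on $P_j$.
Hence $Z_j$ is still a fair rounding of $(U_j+V_j)/2$ conditionally on
$(P_{<j},P_j)$.
We may thus apply Lemma~\ref{LMcoupl} for each value of $P_{<j}$ and average,
which gives
\[
 2I(P_j;Z_j\mid P_{<j})\ge
 H(U_j\mid U_{<j})+H(V_j\mid V_{<j})-\gamma e_j-\ln\kappa .
\]
By the chain rule,
\[
 H(Z)\ge I(U,V;Z)=\sum_jI(P_j;Z\mid P_{<j})
 \ge\sum_{j\ne i}I(P_j;Z_j\mid P_{<j}).
\]
As $U_i$ and $V_i$ are constant, it follows that
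\[
 2H(Z)\ge H(U)+H(V)-\gamma\sum_{j\ne i}e_j-(n-1)\ln\kappa .
\]
On the other hand, \eqref{mid} gives
$2\EE\Phi(Z)\le\EE\Phi(U)+\EE\Phi(V)-\gamma\sum_je_j$.
Subtracting and using \eqref{free}, we obtain
\[
 2\ln W(C)\ge\ln W(A)+\ln W(B)+\gamma e_i-(n-1)\ln\kappa ,
\]
where $e_i=\lfloor(k-l)^2/4\rfloor$.
\end{proof}

For fixed $d$, any value of $X_i$ satisfies $|X_i-k-d/2|<1$ for at most two
integers $k$.
Proposition~\ref{PRtwo} therefore implies
\[
 \Pr[|X_i-X'_i|=d]=2\sum_k\Pr[X_i=k]\Pr[X_i=k+d]
 \le4\kappa^{n-1}e^{-\gamma\lfloor d^2/4\rfloor}.
\]
The integers $\lfloor d^2/4\rfloor$ are strictly increasing for $d\ge2$.
Summing over all distances at least $d$ and over $i$ thus costs a factor of at
most $n/(1-e^{-\gamma})<1.6n$.
This proves Theorem~\ref{THtwo}(1).

For Theorem~\ref{THspread}(1), take $d=\lceil1+5\sqrt{n/\gamma}\,\rceil$.
Then $\gamma\lfloor d^2/4\rfloor\ge\gamma(d-1)^2/4\ge25n/4$.
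Since $\kappa<40$, the probability in question is at most
$7n\,40^{n-1}e^{-25n/4}\le e^{-n}$.

\begin{remark}\rm\label{RMcube}
Let $\delta=\Pr[\|X-X'\|_\infty\ge2]$ and let $m$ be an integer median of $X_i$.
Since $\Pr[X_i<m]\Pr[X_i>m]\le\delta$, one of the two factors, say the first,
is at most $\sqrt\delta$.
Also $\Pr[X_i\ge m+2]\le\delta$, because $\Pr[X_i\le m]\ge\frac12$.
Thus $X_i$ lies in a fixed pair of consecutive integers with probability at
least $1-2\sqrt\delta$, and some unit cube has probability at least
$1-2n\sqrt\delta$.
This tends to $1$ when $\gamma\ge n\ln\frac{25}{16}+4\ln n$.
\finbox
\end{remark}

\begin{remark}\rm
Let $f$ be an integrally convex function with effective domain $S$.
The random midpoint of $(u,v)$ can then be chosen with
$2\EE f(Z)\le f(u)+f(v)$.
The proofs of this section therefore apply also to the distribution
proportional to $e^{-f-\Phi}$.
\finbox
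\end{remark}

\section{Constructions for Lower Bounds}
\label{SClower}

\subsection{Thinning a middle slice}

All our examples in this section use integrally convex sets with three slices,
of which the middle one is exponentially smaller than an outer one.
The middle slice is an $\varepsilon$-net for half-spaces, obtained by random
sampling as in Haussler and Welzl \cite{HW87}.
Let $L_a$ denote the set of vectors in $\{0,1\}^m$ with exactly $a$ ones.

\begin{lemma}\label{LMthin}
Let $0\le a<b\le m$ with $b-a$ even.
Put $T_0=L_a$, $T_2=L_b$, $L=L_{(a+b)/2}$, and $q=\binom{b-a}{(b-a)/2}$.
There is a nonempty set $T_1\subseteq L$ with $|T_1|\le3m^2|L|/q$ such that
\[
 T=\{(k,u)\mid k\in\{0,1,2\},\ u\in T_k\}
\]
is integrally convex.
\end{lemma}
\begin{proof}
Note that $m\ge2$ and $q\le|L|$.
Let $T_1$ be the set of outcomes of $\lceil2m^2|L|/q\rceil$ independent uniform
draws from $L$.
A fixed subset of $L$ of size at least $q/2$ is missed with probability at most
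$e^{-m^2}$.
The number of subsets of $\{0,1\}^m$ cut out by half-spaces is at most
$2\sum_{k=0}^m\binom{2^m-1}{k}\le2^{m^2+1}$ (see \cite{Cov65}).
Since $2^{m^2+1}e^{-m^2}<1$, we can fix $T_1$ so that it meets every closed
half-space containing at least $q/2$ points of $L$.

We claim that $(u+v)/2\in\overline{T_1}$ for all $u\in T_0$ and $v\in T_2$.
These vectors differ in an even number $t\ge b-a$ of positions.
Let $Q$ be the set of $\{0,1\}$-vectors that have exactly $t/2$ ones in these
positions and agree with $u$ elsewhere.
Then $Q\subseteq L$, $|Q|=\binom t{t/2}\ge q$, and $Q$ is symmetric about
$(u+v)/2$.
A closed half-space containing $(u+v)/2$ contains at least half of $Q$, and
hence meets $T_1$.
The claim follows from the separation theorem.

Now write $x\in\overline T$ as a convex combination of points of $T$.
Suppose that points $(0,u)$ and $(2,v)$ both occur, and let $\varepsilon$ be the
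smaller of their coefficients.
By the claim, we can replace $\varepsilon(0,u)+\varepsilon(2,v)$ by a
combination of points of the middle slice with total coefficient $2\varepsilon$.
This reduces the number of points used from the outer slices.
After finitely many steps, all points used lie in one unit cube, and hence in
${\rm N}(x)$.
\end{proof}

We use two choices of the parameters.

\medskip\noindent
\textbf{Type I.}
Let $m\ge3$, $a=0$, and $b=2j$, where $j\ge1$ maximizes $\binom{m-j}j$.
The sum $\sum_{j\ge0}\binom{m-j}j$ is the Fibonacci number
$F_{m+1}\ge\tau^{m-1}$, and it has at most $m$ nonzero terms.
Therefore $|T_0|=1$ and
\begin{equation}\label{typeI}
 \frac{|T_2|}{|T_1|}\ge\frac{\binom m{2j}\binom{2j}j}{3m^2\binom mj}
 =\frac{\binom{m-j}j}{3m^2}\ge\frac{\tau^{m-1}}{3m^3}.
\end{equation}

\medskip\noindent
\textbf{Type II.}
Let $m$ be a positive multiple of $10$, $a=m/5$, and $b=4m/5$.
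The standard entropy bound for binomial coefficients gives
$|T_0|=|T_2|\ge5^m2^{-8m/5}/(m+1)$ and $q\ge2^{3m/5}/(m+1)$.
As $|L|\le2^m$, we obtain
\begin{equation}\label{typeII}
 \frac{|T_0|}{|T_1|}=\frac{|T_2|}{|T_1|}
 \ge\frac{(5/4)^m}{3m^2(m+1)^2}\ge\frac{(5/4)^m}{4m^4}.
\end{equation}

\subsection{Attaining the two constants}

\begin{proof}[Proof of Theorem~\ref{THone}{\rm(2)}]
Take $T$ of Type I with $m=\lfloor(n-1)/2\rfloor$, and let
\[
 S=\{(k,u,\vecone-v)\mid(k,u)\in T,\ (k,v)\in T\},
\]
with a zero coordinate appended if $n$ is even.
By Lemma~\ref{LMglue}, $S$ is integrally convex.
The vector $(u,\vecone-v)$ always has $m$ ones, so $\Prap$ equals $\varphi(k)$
plus a constant on $S$.
By \eqref{rapid}, the only element $y$ with $k=0$ is the unique dec-min element.

The probability of $X_1=k$ is proportional to $|T_k|^2e^{-\varphi(k)}$.
Since $\varphi>0$, inequality \eqref{typeI} gives
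\[
 \Pr[X_1\le1]\le2e^{\varphi(2)}\frac{|T_1|^2}{|T_2|^2}
 \le2e^{\varphi(2)}n^6\tau^{4-n}.
\]
Rapid increase implies $\gamma_\varphi\ge(1-2/n)\varphi(2)$.
Together with $\gamma_\varphi\le n/2$, this gives $\varphi(2)\le\gamma_\varphi+2$.
Hence $\Pr[X_1\le1]\le2e^2\tau^4n^{-4}$.
If $X_1=2$, then $\|X-y\|_\infty=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THtwo}{\rm(2)}]
Take $T$ of Type II, where $m$ is the multiple of $20$ with $n-20\le m\le n-1$.
Let
\[
 S=\{(k-1-3m/20,\ u)\mid(k,u)\in T\},
\]
with zero coordinates appended to reach dimension $n$.
A vector $u\in T_k$ has $m/2+3m(k-1)/10$ ones.
Hence $\|x\|_2^2$ equals $(k-1)^2$ plus a constant on $S$.
The probabilities $\pi_0,\pi_1,\pi_2$ of the three slices therefore satisfy
$\pi_0=\pi_2$ and, by \eqref{typeII},
\[
 \pi_1\le e^{\gamma/2}\frac{|T_1|}{|T_0|}\le\frac{4(5/4)^{20}}n .
\]
Finally, $\Pr[\|X-X'\|_\infty\ge2]=2\pi_0\pi_2=(1-\pi_1)^2/2$.
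\end{proof}

\begin{remark}\rm
Theorem~\ref{THtwo}(2) uses the square-sum.
Linear curvature is necessary for two samples also when $\Phi=\Prap$.
Take $T$ of Type II and $S=\{(k,2-k,u,\vecone-u)\mid(k,u)\in T\}$, so that
$n=2m+2$.
This set is integrally convex by Lemma~\ref{LMglue}.
The value of $\Prap$ on each outer slice exceeds its value on the middle slice
by $\gamma_\varphi$.
Since $\ln\frac54>\frac15$, inequality \eqref{typeII} shows that
$\Pr[\|X-X'\|_\infty\ge2]\to\frac12$ if $\gamma_\varphi\le n/10$.
We have not determined the best constant for two samples within this subclass
of functions.
\finbox
\end{remark}

\subsection{Spreading over a long range}

To prove Theorem~\ref{THspread}(2), we attach copies of a Type II set to the
arcs of a network.
Each copy makes the flow value $1$ on its arc much less likely than $0$ or $2$.
An expander then forces the total flow to be either small or large.
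The wiring is modeled on the expander-based comparator networks of Ajtai,
Koml\'os, and Szemer\'edi \cite{AKS83}.

There is a constant $h>0$ with the following property.
For every even $r\ge4$, there is a simple cubic graph $G$ on $r$ vertices in
which at least $h\min(|J|,r-|J|)$ edges leave each vertex set $J$.
This holds for large $r$ by \cite{Bol88}.
For the finitely many other values, any connected cubic graph will do after
decreasing $h$.

Given $G$, form a network with nodes $s$, $t$, and two nodes $e^-,e^+$ for each
edge $e$ of $G$.
Its arcs are as follows.
\begin{itemize}
\item For each edge $e$, there is a \emph{gate} $(e^-,e^+)$ of capacity $2$.
\item For each vertex $v$, with incident edges $e_1,e_2,e_3$ in any order, there
are four arcs $(s,e_1^-)$, $(e_1^+,e_2^-)$, $(e_2^+,e_3^-)$, $(e_3^+,t)$ of
capacity $1$. They form the \emph{wire} of $v$.
\item There is a return arc $(t,s)$ of capacity $r$.
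\end{itemize}
Let $S_0$ be the set of nonnegative integer circulations obeying the capacities.
By total unimodularity, the circulation polytope meets every integral box in an
integral polytope, so $S_0$ is integrally convex.
A circulation is determined by its values on the wires, whence $|S_0|\le2^{4r}$.
For $\xi\in S_0$, let $\sigma(\xi)$ be the flow on the return arc and let
$\ell(\xi)$ be the number of gates with flow $1$.

\begin{claim}\label{CLexp}
If $r/4\le\sigma(\xi)\le3r/4$, then $\ell(\xi)\ge hr/24$.
\end{claim}
\begin{proof}
Let $J$ be the set of vertices whose wire has flow $1$ on its first arc, so that
$|J|=\sigma(\xi)$.
Call a vertex \emph{bad} if one of its three gates has flow $1$.
There are at most $2\ell(\xi)$ bad vertices.

At a gate with flow $0$ or $2$, the four adjacent wire arcs carry equal flows.
Hence the flow is constant along the wire of a vertex that is not bad.
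If an edge leaving $J$ had no bad end, its gate would have flow $1+0=1$, a
contradiction.
So each such edge has a bad end, and $hr/4\le3\cdot2\ell(\xi)$.
\end{proof}

Take $T$ of Type II and put $\lambda=e^{\gamma/2}|T_1|/|T_0|$.
By \eqref{typeII} and $\gamma\ge1$, we can choose $m=O(\gamma r)$ so that
\begin{equation}\label{lambda}
 \lambda^{hr/24}\le2^{-5r}e^{-\gamma r^2/8}.
\end{equation}
In particular, $\lambda<1$.
Attach a separate copy of $T$ to each gate, identifying its first coordinate
with the flow on that gate.
By Lemma~\ref{LMglue}, the resulting set $S$ is integrally convex.
Its dimension is $1+4r+\frac{3r}2(m+1)\le C\gamma r^2$ for an absolute
constant $C$.

Let $z$ be $r/2$ on the return arc, $1$ on the gates, and $1/2$ on all other
coordinates, which are $\{0,1\}$-valued.
Let $\Phi(x)=\frac\gamma2\|x-z\|_2^2$.
The probability that a sample has circulation $\xi$ is proportional to
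\[
 w(\xi)=e^{-\gamma(\sigma(\xi)-r/2)^2/2}\,\lambda^{\ell(\xi)} .
\]
The zero circulation has $w=e^{-\gamma r^2/8}$.
Claim~\ref{CLexp} and \eqref{lambda} now give
\[
 \Pr[r/4\le\sigma\le3r/4]\le2^{4r}\lambda^{hr/24}e^{\gamma r^2/8}
 \le2^{-r}\le\tfrac1{16}.
\]
The capacity vector is itself a circulation.
Subtracting $\xi$ from it preserves $w$ and changes $\sigma$ to $r-\sigma$.
Thus each of the events $\sigma<r/4$ and $\sigma>3r/4$ has probability at least
$15/32$, and
\[
 \Pr[\|X-X'\|_\infty>r/2]\ge2(15/32)^2>2/5 .
\]

It remains to choose $r$. Put $c=1/(4\sqrt C)$.
If $n\ge16C\gamma$, take the largest even $r$ with $C\gamma r^2\le n$ and append
zero coordinates.
Then $r\ge4$ and $r/2\ge(r+2)/3>c\sqrt{n/\gamma}$.
If $n<16C\gamma$, then $c\sqrt{n/\gamma}<1$, and it suffices to take two
adjacent lattice points for $S$ and their midpoint for $z$.
This proves Theorem~\ref{THspread}(2).

\section{M-convex and \MM-convex Sets}
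\label{SCM}

We prove the three parts of Theorem~\ref{THM} in turn.
Let $\vecone^i$ be the $i$th unit vector.
A set $S$ is M-convex if, whenever $x,y\in S$ and $x_i>y_i$, there is $j$ with
$x_j<y_j$ such that
\begin{equation}\label{exc}
 x'=x-\vecone^i+\vecone^j\in S,\qquad y'=y+\vecone^i-\vecone^j\in S .
\end{equation}
M-convexity is preserved by integer translations, by $x\mapsto-x$, by direct
products, and by nonempty intersections with integral boxes.
A separable convex function restricted to an M-convex set is an M-convex
function. See \cite{Mur03} for these facts.

\subsection{Bounding by exchange}

Let $S$ be M-convex, let $y$ be a minimizer, and let $k\ge2$.
For each $x\in S$ with $x_i=y_i+k$, choose $x'$ and $y'$ as in \eqref{exc}.
Applying \eqref{curv} in coordinate $i$ and convexity in coordinate $j$, we get
\[
 \Phi(x)+\Phi(y)-\Phi(x')-\Phi(y')\ge\gamma(k-1).
\]
Since $\Phi(y')\ge\Phi(y)$, it follows that $\Phi(x)\ge\Phi(x')+\gamma(k-1)$.
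Each $x'$ arises from at most $n$ elements $x$, so
$\Pr[X_i=y_i+k]\le ne^{-\gamma(k-1)}$.
Negative deviations are symmetric.
The summation at the end of Section~\ref{SCfenc} now gives
Theorem~\ref{THM}(1).

\subsection{Bounding by log-concavity}

A homogeneous polynomial $\sum_\alpha c_\alpha w^\alpha$ is called
\emph{denormalized Lorentzian} if $\sum_\alpha c_\alpha w^\alpha/\alpha!$ is
Lorentzian in the sense of \cite{BH20}.
Only the following properties are needed.

\begin{theorem}[{\cite[Theorem 3.14, Corollary 3.8, Proposition 4.4]{BH20}}]
\label{THlor}
\mbox{}

\noindent
{\rm(a)} If $\Psi$ is an M-convex function whose effective domain $B$ consists
of nonnegative vectors, then $\sum_{\alpha\in B}e^{-\Psi(\alpha)}w^\alpha$ is
denormalized Lorentzian.

\noindent
{\rm(b)} A product of denormalized Lorentzian polynomials is denormalized
Lorentzian.

\noindent
{\rm(c)} The coefficients of a denormalized Lorentzian polynomial satisfy
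$c_\alpha^2\ge c_{\alpha+\vecone^i-\vecone^j}\,c_{\alpha-\vecone^i+\vecone^j}$
for all $\alpha$, $i$, and $j$.
\end{theorem}

Let $S=S_1\cap S_2$ with $S_1$ and $S_2$ M-convex.
After a translation and an intersection with a box, we may assume
$S_1,S_2\subseteq\{0,1,\ldots,K\}^n$.
We treat the first coordinate.
Put $\Psi(x)=\sum_{j\ge2}\varphi_j(x_j)$.
Reversing exponents, as Br\"and\'en, Leake, and Pak \cite{BLP23} do for
contingency tables, define
\[
 f=\sum_{x\in S_1}e^{-\Psi(x)}\prod_{j\ge1}w_j^{x_j},\qquad
 g=\sum_{x\in S_2}w_0^{K-x_1}\prod_{j\ge2}w_j^{K-x_j}.
\]
By (a) and (b), $fg$ is denormalized Lorentzian.
Its coefficient of $w_0^{K-k}w_1^k\prod_{j\ge2}w_j^K$ is
\[
 c_k=\sum_{x\in S,\ x_1=k}e^{-\Psi(x)},
\]
and (c) gives $c_k^2\ge c_{k-1}c_{k+1}$.

The probabilities $\pi_k=\Pr[X_1=k]$ are proportional to $c_ke^{-\varphi_1(k)}$.
Their support is an interval, because $S$ is integrally convex.
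On this interval, $-\ln\pi_k$ has second differences at least $\gamma$.
As in \eqref{mid}, we obtain
\[
 \pi_k\pi_{k+d}\le e^{-\gamma\lfloor d^2/4\rfloor}\,
 \pi_{k+\lfloor d/2\rfloor}\,\pi_{k+\lceil d/2\rceil}.
\]
Hence $\Pr[|X_1-X'_1|=d]\le2e^{-\gamma\lfloor d^2/4\rfloor}$.
Summing over distances and coordinates, as in Section~\ref{SCcoupl}, proves
Theorem~\ref{THM}(2).

\subsection{Separating the two classes}

The following example proves Theorem~\ref{THM}(3).

\begin{example}\rm
Take a cycle of length $2r$, where $r\ge2$.
Keep one edge, with capacity $2$, and replace each other edge by seven parallel
edges of capacity $1$.
Denote the resulting edge classes by $E_0,E_1,\ldots,E_{2r-1}$ in cyclic order,
where $E_0$ is the single edge.
There are $n=7(2r-1)+1$ edges.
Let $S$ be the set of nonnegative integer edge vectors that obey the capacities
and have sum $7$ at every vertex.
The graph is bipartite, and the constraints on either side define an M-convex
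set. So $S$ is \MM-convex.

If the single edge has value $k\in\{0,1,2\}$, then $E_j$ contains $k$ ones for
even $j>0$ and $7-k$ ones for odd $j$.
There are $\binom7k^{2r-1}$ such elements, and each has $7r-k$ ones outside
$E_0$.
Thus $\Prap$ equals $\varphi(k)-k(\varphi(1)-\varphi(0))$ plus a constant.
Up to a common constant, its values for $k=0,1,2$ are $0,0,\gamma_\varphi$.

The element with $k=0$ is therefore dec-min, while the probabilities of
$k=0,1,2$ are proportional to
\[
 1,\qquad7^{(n-1)/7},\qquad21^{(n-1)/7}e^{-\gamma_\varphi}.
\]
If $\gamma_\varphi\le n/7$, the last term dominates as $r\to\infty$, because
$3>e$.
With probability tending to $1$, a sample is then at distance $2$ from this
dec-min element.
\finbox
\end{example}

\end{document}
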